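# Minimax Pooling and Continuous Invariance at Sublinear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted frames make an arbitrary network invariant without destroying its continuity, at the price of evaluating it many times. For point clouds, the number of evaluations must grow at least linearly with the number of points. We show that this barrier disappears once averaging is abandoned. For every compact group acting on $\mathbb R^D$, we construct a nonlinear projection onto the continuous invariant functions whose exact value is computed from $O(D^{0.952})$ evaluations of the network, in expectation on every input. The exponent improves to $0.754$ for rotations of point clouds in fixed dimension. It does so for all groups if only $1$-Lipschitz invariant functions must be left unchanged. In the other direction, every continuous black-box projection for rotations or permutations of $n$ points in fixed dimension needs $\Omega(\sqrt n)$ evaluations. For permutations, a method that only evaluates reorderings of its input needs more than $n/2$.

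## 1. Introduction

Canonicalization and frame averaging turn a generic network $f$ into an invariant one by running it on transformed copies of the input (Puny et al., 2022; Kaba et al., 2023). They treat $f$ as a black box, and they return it unchanged if it is already invariant.

Dym, Lawrence and Siegel (2024) showed that for rotations and permutations of $n$ points in $\mathbb R^d$, canonicalization cannot preserve continuity. As a remedy they introduced robust weighted frames, related to the smooth frames of Pozdnyakov and Ceriotti (2023). These use $O(n^{d-1})$ evaluations for rotations and $O(n^{2(d-1)})$ for permutations. They also proved a linear lower bound for permutations. More recently, Baris (2026) showed that on clouds of distinct points the least size of a permutation frame lies between the largest prime $p\le n$ and $(d-1)(n-1)+1$.

These results describe the price of *averaging*. They leave open the price of continuous invariance itself, since a method could combine the values of $f$ nonlinearly and use early values to decide where to look next. Lin and Levie (2026) obtain continuity by such a method, maximizing the network over a whole orbit. For a black box, computing that maximum exactly requires visiting the whole orbit.

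We show that nonlinear methods are polynomially cheaper than every frame. The idea is to replace the average by the value of a game tree. Like an average, this value depends continuously on its arguments. Unlike an average, it can be found exactly while reading a vanishing fraction of them (Snir, 1985; Saks and Wigderson, 1986). Randomness affects only the running time. The resulting function is deterministic, exactly invariant and continuous.

### 1.1 Our Contributions

1. **Sublinear cost for every compact group.** Every compact group acting on $\mathbb R^D$ has a continuity-preserving invariant projection of cost $O(D^{0.952})$ (Theorem 4.1). To our knowledge, no general bound sublinear in $D$ was known.
2. **Better exponents.** The exponent $0.754$ suffices for universal approximation with any compact group (Theorem 3.5). It also suffices for true projections in the cases of rotations and of permutations of distinct points (Theorem 4.3).
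3. **Limitations of all black-box projections.** For rotations and permutations, every method costs $\Omega(\sqrt n)$, and every linear or nonadaptive method costs $\Omega(n)$ (Theorem 5.1).
4. **Leaving the orbit is necessary.** If points may coincide, any method that looks only at reorderings of the input costs more than $n/2$ (Theorem 5.2).

| | $SO(d),\ O(d)$ | $S_n$, distinct points | $S_n$, all clouds | Any $G$ on $\mathbb R^D$ |
|---|---|---|---|---|
| Frames | $\Omega(n)$ | $\Omega(n)$ | $\Omega(n)$ | |
| Symmetrizers | $O(n^{0.754})$ | $O(n^{0.754})$ | $O(n^{0.952})$ | $O(D^{0.952})$ |
| Weak symmetrizers | $O(n^{0.754})$ | $O(n^{0.754})$ | $O(n^{0.754})$ | $O(D^{0.754})$ |
| Lower bound for both | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ | |

*Table 1. Number of evaluations, for fixed $d\ge2$. Symmetrizers are defined in Section 2. The frame bounds for $S_n$ are due to Dym et al. (2024) and Baris (2026).*

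### 1.2 Paper structure

Section 2 defines the operators we study and their cost. Section 3 introduces the two ingredients of the construction, and Section 4 builds projections from them. Section 5 gives the lower bounds. Complete proofs are in the appendix.

## 2. Projections and their cost

**Preliminaries.** Throughout, $G$ is a compact subgroup of $O(D)$ and $V=\mathbb R^D$. Every continuous linear action of a compact group takes this form after a choice of inner product. The orbit of $v$ is $[v]$. We write $C(V)$ for the continuous real functions, with uniform convergence on compact sets, and $C_{\rm inv}(V)$ for the invariant ones. A point cloud is a matrix in $\mathbb R^{d\times n}$, and $\mathbb R^{d\times n}_{\rm distinct}$ is the set of clouds with distinct columns. The definitions below also apply to locally closed invariant subsets of $V$.

**Definition 2.1 (Symmetrizer).** A *symmetrizer* is a map $P:C(V)\to C_{\rm inv}(V)$, not necessarily linear, such that

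1. $(f,v)\mapsto P[f](v)$ is continuous;
2. $P[f]=f$ for every invariant $f$.

It is a *weak symmetrizer* if the second condition is only required for $1$-Lipschitz invariant $f$. It is *orbit-local* if $P[f](v)$ depends only on the restriction of $f$ to $[v]$.

Averaging over a robust frame is a linear, orbit-local symmetrizer. Linearity is not needed for universality. If $Q$ is dense in $C(V)$, then the two conditions make $P(Q)$ dense in $C_{\rm inv}(V)$. For a weak symmetrizer the scalar multiples of $P(Q)$ are dense, because Lipschitz invariant functions are dense in $C_{\rm inv}(V)$.

**Definition 2.2 (Cost).** Consider randomized algorithms that are given $v$, evaluate $f$ at points of their choice, and always return $P[f](v)$. We say that $P$ has *cost at most $k$* if some such algorithm makes at most $k$ evaluations in expectation, for every $f$ and every $v$. The algorithm is *nonadaptive* if its evaluation points do not depend on $f$.

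A frame has cost at most its cardinality. As with cardinality, we count only evaluations of $f$.

## 3. Minimax pooling of relaxed canonicalizations

### 3.1 Relaxed canonicalizations

A continuous invariant map generally cannot send every $v$ into its own orbit. It can, however, send $v$ into the convex hull of its orbit. Given templates $a_1,\dots,a_N\in V$, define

$$
c_i(v)=\operatorname*{argmin}_{y\in\operatorname{conv}[v]}\big\|\,y-\|v\|a_i\,\big\|,
\qquad
e_i(v)=\operatorname{dist}(c_i(v),[v]).
$$

We call $e_i(v)$ the *defect*, and say that $c_i$ is *exact* at $v$ if the defect is zero.

**Proposition 3.1.** *The maps $c_i$ and $e_i$ are continuous and invariant. For every $N\ge D$, the templates can be chosen so that at each $v\in V$, fewer than $D$ of the defects are nonzero.*

Projection onto the hull of an orbit is used for differentiable sorting by Blondel et al. (2020). Generic templates come from max filtering (Cahill et al., 2024), and our dimension count is modeled on the finite witness theorem of Amir et al. (2023).

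**Example 3.2.** For $SO(2)$ acting on $Z\in\mathbb C^n$, take as templates $\sqrt n$ times the standard basis. For $Z\ne0$ this gives
$$c_i(Z)=\frac{\bar z_i}{\max\{|z_i|,\ \|Z\|/\sqrt n\}}\,Z .$$
The map $c_i$ rotates $z_i$ onto the positive axis, and shrinks the cloud when $z_i$ is small. It is exact whenever $z_i$ is an entry of largest modulus.

### 3.2 Minimax pooling

We need to combine the values $f(c_i(v))$ so that the inexact ones do no harm.

**Definition 3.3.** Let $x\in\mathbb R^N$ and $e\in[0,\infty)^N$ with $\min_ie_i=0$. Place the pairs $(x_i,e_i)$ at the leaves of a complete binary tree of height $\lceil\log_2N\rceil$, repeating the last pair if necessary. Label the levels alternately max and min. For a node $t$, let $e_t$ be the least defect among its leaves. Set $T_t=x_t$ at leaves, and
$$
T_t=\max_s\{T_s-2(e_s-e_t)\}
\qquad\text{or}\qquad
T_t=\min_s\{T_s+2(e_s-e_t)\}
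$$
at max and min nodes respectively, where $s$ runs over the two children of $t$. Let $T(x;e)$ be the value at the root.

From now on,
$$\alpha=\log_2\frac{1+\sqrt{33}}4<0.754 .$$

**Proposition 3.4.**

(a) *$T$ is continuous and nondecreasing in $x$. Moreover $T(x+c\mathbf 1;e)=T(x;e)+c$, and $T(Lx;Le)=L\,T(x;e)$ for $L>0$.*

(b) *If $|x_i-c|\le e_i$ for all $i$, then $T(x;e)=c$. For every $x$, $\min_i x_i\le T(x;e)\le\max_i x_i$.*

(c) *Given $e$, a randomized algorithm computes $T(x;e)$ without error, reading at most $11N^\alpha$ entries of $x$ in expectation.*

Part (c) is the game tree algorithm of Snir (1985) and Saks and Wigderson (1986).

**Theorem 3.5.** *For every $G$, with $N=D$ templates as in Proposition 3.1,*
$$P[f](v)=T\big((f(c_i(v)))_i\,;\,(e_i(v))_i\big)$$
*is a weak symmetrizer of cost at most $11D^\alpha$.*

*Proof.* Some defect vanishes at each $v$, so $P$ is well defined. It is continuous in $(f,v)$ and invariant in $v$. If $f$ is invariant and $1$-Lipschitz, then $|f(c_i(v))-f(v)|\le e_i(v)$. Now apply parts (b) and (c) of Proposition 3.4. ∎

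## 4. From weak symmetrizers to projections

### 4.1 Arbitrary compact groups

By Proposition 3.1, the median of $2D-1$ values $f(c_i(v))$ fixes every invariant function, at linear cost. Our main theorem achieves this at sublinear cost.

**Theorem 4.1.** *Every compact $G\subseteq O(D)$ has a symmetrizer $P$ of cost $O(D^\beta)$, where*
$$\beta=1-\frac{(1-\alpha)^2}{2-\alpha}<0.952$$
*and the implied constant is absolute. It satisfies $|P[f](v)|\le\max_{\|y\|\le\|v\|}|f(y)|$.*

*Proof idea.* Multiplying the defects by $L$ in Theorem 3.5 fixes all $L$-Lipschitz invariant functions, but letting $L\to\infty$ destroys continuity. We let the network choose $L$. A continuous test $\eta(f,v)\ge0$ compares values of $f$ on pairs of points in a common orbit, and we take $L=\eta^{-1/2}$. The test vanishes for invariant $f$. It is designed so that, wherever it vanishes, enough values agree to make the limit continuous. The test is itself computed by minimax pooling.

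### 4.2 Point clouds

A better exponent is available when exact canonicalizations exist on open sets. Here a *canonicalization* is an invariant map $y$ with $y(v)\in[v]$.

**Proposition 4.2.** *Suppose a locally closed invariant set $Y$ is covered by $N$ relatively open invariant sets, each with a continuous canonicalization. Then $Y$ has an orbit-local symmetrizer $P$ of cost at most $11N^\alpha$, with $|P[f](v)|\le\max_{[v]}|f|$.*

**Theorem 4.3.**

(a) *For $n\ge d$, the actions of $SO(d)$ and $O(d)$ on $\mathbb R^{d\times n}$ have symmetrizers of cost at most $1+22d(dn)^\alpha$.*

(b) *The action of $S_n$ on $\mathbb R^{d\times n}_{\rm distinct}$ has an orbit-local symmetrizer of cost at most $11(dn)^\alpha$.*

*Proof idea.* For rotations, we apply Proposition 4.2 to each rank separately and join the results in a telescoping sum.

## 5. Lower bounds

**Theorem 5.1.** *Let $d,n\ge2$. Let $G$ be $SO(d)$, $O(d)$ or $S_n$ acting on $\mathbb R^{d\times n}$, or $S_n$ acting on $\mathbb R^{d\times n}_{\rm distinct}$. Every weak symmetrizer has cost at least $\sqrt n/(2d)$. If the symmetrizer is linear, or the algorithm is nonadaptive, the cost is at least $n/(2d)$.*

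*Proof idea.* We restrict $P$ to sums of $p$ test functions, where $p$ is a prime comparable to $n$. A Borsuk–Ulam theorem gives an input at which all $p$ matter equally. We then count minimal sensitive blocks, as in decision tree complexity (Nisan, 1991). The use of a cyclic subgroup of prime order follows the frame bound of Baris (2026).

Thus both nonlinearity and adaptivity are needed in Sections 3 and 4. Our general constructions have a third unusual feature: they evaluate $f$ outside the orbit of the input. For permutations this is needed too.

**Theorem 5.2.** *Let $d\ge2$. Every orbit-local weak symmetrizer for $S_n$ on $\mathbb R^{d\times n}$ has cost at least $\lfloor n/2\rfloor+1$.*

*Proof idea.* As in Appendix C of Dym et al. (2024), we separate coincident pairs of points one at a time. There are no weights to track here. Instead, each separation produces one more perturbation of $f$ that changes the output, and continuity preserves the earlier ones.

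Comparison with Theorem 4.3(b) shows that coincident points alone raise the orbit-local cost from sublinear to at least linear.

## 6. Conclusion and open questions

Continuous invariance can be imposed on a black box with a number of evaluations sublinear in the input dimension. For point clouds this beats every frame, although polynomial growth remains unavoidable. The gain is asymptotic, and we make no claim of a speedup at present network sizes.

The optimal exponent remains open. For rotations in fixed dimension it lies between $1/2$ and $\alpha$. We also do not know whether deterministic algorithms can be sublinear. Finally, our operators treat scalar invariant outputs and need not preserve differentiability. It would be interesting to know whether equivariant outputs admit sublinear cost as well.

## Appendix structure

Appendix A states the outside results we use. Appendix B gives the remaining proofs, in the order of the statements.

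## A. Additional Background

**(F1) Semialgebraic sets.** Compact subgroups of $O(D)$ are real algebraic sets (Onishchik and Vinberg, 1990). We use the following standard facts (Bochnak et al., 1998).

- Projections and closures of semialgebraic sets are semialgebraic and have no larger dimension.
- A semialgebraic family of sets of dimension at most $a$, over a base of dimension $b$, has dimension at most $a+b$.
- A compact semialgebraic set is triangulable, and hence is a retract of one of its neighborhoods.

**(F2) Borsuk–Ulam theorems.** Let $p$ be prime, and let $(Z,\omega)$ be one of the following:

- the unit sphere of $\mathbb C^n$, where $2n\ge p$, with $\omega$ multiplication by $e^{2\pi i/p}$;
- $\mathbb R^{d\times p}_{\rm distinct}$, where $d\ge2$, with $\omega$ the cyclic shift of columns.

Then $Z$ has no equivariant map to a free $\mathbb Z_p$-sphere of dimension $p-2$. See Dold (1983) for the first case. In the second case $Z$ has $\mathbb Z_p$-genus at least $p$ (Karasev, 2009, Corollary 8).

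Consequently, for every continuous $I:Z\to\mathbb R$ there is a $z$ with
$$I(z)=I(\omega z)=\dots=I(\omega^{p-1}z).$$
Otherwise, centering and normalizing the vector of these $p$ numbers would give such a map.

**(F3) Local orderings.** The space $\mathbb R^{d\times n}_{\rm distinct}$ is covered by at most $(d-1)(n-1)+1$ open $S_n$-invariant sets with continuous canonicalizations. This is the classical bound on its Schwarz genus. The exact genus is given by Baris (2026, Theorem A).

## B. Proofs

### Proof of Proposition 3.1

The compact convex set $\operatorname{conv}[v]$ depends only on the orbit and varies continuously in the Hausdorff metric. Nearest points in it are unique. Hence $c_i$, and therefore $e_i$, is continuous and invariant. Both are positively homogeneous, so it suffices to consider unit vectors $v$.

Let $B_v$ be the set of $a\in V$ for which $\langle a,\cdot\rangle$ has more than one maximizer on $[v]$. Every maximizer is a subgradient of the convex function $a\mapsto\max_{y\in[v]}\langle a,y\rangle$. This function is differentiable almost everywhere, so $B_v$ has measure zero. By (F1), the sets $B_v$ form a semialgebraic family with $\dim B_v\le D-1$. Therefore
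$$\mathcal B=\bigcup_{\|v\|=1}(B_v)^D\subseteq V^D$$
has dimension at most $(D-1)+D(D-1)=D^2-1$, and so does its closure.

For almost every choice of $a_1,\dots,a_N$, no $D$ templates with distinct indices form a tuple in $\overline{\mathcal B}$. Fix such a choice. The set $\mathcal B$ is a cone. After multiplying all templates by a large constant, no such tuple can be moved into $\mathcal B$ by displacing each entry by at most $1$.

Let $\|v\|=1$ and put $b_i=a_i-c_i(v)$. Then $\|b_i-a_i\|\le1$, so fewer than $D$ of the $b_i$ lie in $B_v$. By the optimality condition for projection, $c_i(v)$ maximizes $\langle b_i,\cdot\rangle$ on $\operatorname{conv}[v]$. If $b_i\notin B_v$, this maximizer is unique and belongs to $[v]$. Thus $e_i(v)=0$. ∎

### Proof of Proposition 3.4

Part (a) follows directly from the recursion.

For (b), we show by induction that $|T_t-c|\le e_t$ at every node. At a max node $t$, each child $s$ contributes at most
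$$c+e_s-2(e_s-e_t)\le c+e_t .$$
A child with $e_s=e_t$ contributes at least $c-e_t$. Min nodes are symmetric. At the root $e_t=0$, which gives the first claim. The second follows from the case of constant $x$ and monotonicity.

For (c), push the known offsets down to the leaves, which gives an ordinary minimax tree. Let $\lambda=2^\alpha$, so that $\lambda^2=\lambda/2+2$.

First consider testing whether a node's value is above a threshold, either strictly or weakly. Test the children in random order, and stop as soon as the answer is determined. Call an answer *early* if one child can force it, that is, "yes" at a max node or "no" at a min node. Call it *late* otherwise. We claim that at height $h$ the expected number of reads is at most $\lambda^h$ for an early answer and $2\lambda^{h-1}$ for a late one.

Both bounds hold at $h=0$. A late answer consists of two early answers at the children, which gives $2\lambda^{h-1}$. An early answer requires one late answer at a child, preceded with probability at most $1/2$ by an early answer at the other. This gives $2\lambda^{h-2}+\lambda^{h-1}/2=\lambda^h$.

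To compute a node's value, compute the value of a random child. Then test whether the other child is strictly better, and compute its value only if it is. This last step occurs with probability at most $1/2$. The worst-case expected number of reads therefore satisfies
$$R_0=1,\qquad R_h\le\tfrac32R_{h-1}+2\lambda^{h-2}.$$
By induction $R_h\le\frac2{2-\lambda}\lambda^h$. Finally, $2^h<2N$ and $2\lambda/(2-\lambda)<11$. ∎

### Proof of Theorem 4.1

**Step 1: pooling tests.** For $u,e\in[0,\infty)^N$ with $\min_ie_i=0$, put
$$W(u;e)=\max\{T(u+e;e),\,-T(-u-e;e)\}.$$
This is continuous and is computed with at most $22N^\alpha$ expected reads of $u$. By Proposition 3.4(b),
$$W(0;e)=0,\qquad W(u;e)\ge\min_i(u_i+e_i)\ge0. \tag{1}$$
So if $W(u;e)=0$, some index has $u_i=e_i=0$. In fact every run of the algorithm reads such an index. Otherwise we could replace all unread $u_i$ by $1$, and the same run would return $0$, contradicting (1).

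**Step 2: combining tested estimates.**

**Lemma B.1.** *For $1\le j\le m$, let $M_j(f,v)$, $U_j(f,v)\ge0$ and $E_j(v)\ge0$ be continuous and invariant in $v$, with $\min_jE_j(v)=0$. Call $j$ certified at $(f,v)$ if $U_j=E_j=0$ there. Assume:*

(i) *if $f$ is invariant, then all $U_j$ vanish, and $M_j=f(v)$ whenever $E_j=0$;*

(ii) *at each $(f,v)$, all certified indices have the same value $M_j$;*

(iii) *each $M_j$ and each $U_j$ can be computed without error from at most $C$ evaluations in expectation.*

*Then there is a symmetrizer of cost $O(m^\alpha C)$ whose value lies between $\min_jM_j$ and $\max_jM_j$.*

*Proof.* Let $\eta=W(U;E)$, and define
$$
P[f](v)=\begin{cases}T(M;\eta^{-1/2}E)&\text{if }\eta>0,\\ M_j\ \text{ for any certified } j&\text{if }\eta=0.\end{cases}
$$
This is well defined by (1) and (ii), and it is invariant in $v$. By (i), it fixes invariant functions.

To evaluate it, first compute $\eta$. If $\eta>0$, evaluate one more tree. If $\eta=0$, a certified index has already been found by Step 1. This reads $O(m^\alpha)$ of the quantities $U_j,M_j$ in expectation. Computing each with fresh random bits gives the stated cost.

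Continuity is clear where $\eta>0$. Consider a point $(f_0,v_0)$ with $\eta=0$. Let $c=P[f_0](v_0)$ and $\varepsilon>0$. If $j$ is certified at this point, then $|M_j-c|\le\varepsilon$ nearby. If it is not, then nearby $U_j+E_j$ is bounded away from zero and $M_j$ is bounded. So there are a neighborhood and a constant $K>0$ such that, on this neighborhood,
$$|M_j-c|\le\varepsilon+K(U_j+E_j)\quad\text{for all }j. \tag{2}$$
Shrink the neighborhood so that $\sqrt\eta\le\min\{\varepsilon,1/K\}$ on it.

At its points with $\eta=0$, (2) gives $|P-c|\le\varepsilon$. At the others, $L=\eta^{-1/2}\ge K$, and Proposition 3.4(a) gives
$$
\begin{aligned}
T(M;LE)&\le c+\varepsilon+T(L(U+E);LE)\\
&=c+\varepsilon+L\,T(U+E;E)\\
&\le c+\varepsilon+L\eta\le c+2\varepsilon .
\end{aligned}
$$
In the same way,
$$T(M;LE)\ge c-\varepsilon+L\,T(-U-E;E)\ge c-2\varepsilon .$$
Hence $P$ is continuous at $(f_0,v_0)$. ∎

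It remains to construct $M_j$, $U_j$ and $E_j$.

**Step 3: comparisons that vanish on invariant functions.** The set
$$\mathcal R=\{(y,y')\in V^2:[y]=[y']\}$$
is a closed semialgebraic cone. By (F1), there is a retraction $r$ onto its intersection with the unit sphere of $V^2$, defined on a neighborhood of that intersection in the sphere. Take a continuous cutoff $\chi$ supported in the neighborhood and equal to $1$ on the intersection. For unit $\xi$ and $t\ge0$, the formula $\rho(t\xi)=t\chi(\xi)r(\xi)$, extended by zero, defines a continuous retraction $\rho:V^2\to\mathcal R$.

For two relaxed canonicalizations $c_i,c_{i'}$, write $(y,y')=\rho(c_i(v),c_{i'}(v))$ and set
$$\delta_{i,i'}(f,v)=|f(y)-f(y')| .$$
This is continuous, invariant in $v$, and costs two evaluations. It vanishes identically if $f$ is invariant. For arbitrary $f$,
$$\delta_{i,i'}=|f(c_i(v))-f(c_{i'}(v))|\quad\text{whenever } e_i(v)=e_{i'}(v)=0. \tag{3}$$

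**Step 4: a sparse graph of comparisons.** Set
$$w=\big\lceil(4D)^{1/(2-\alpha)}\big\rceil,\qquad m=\big\lceil w^{1-\alpha}\big\rceil,$$
so that $mw\ge4D$.

There is a connected graph $\Gamma$ on $\{1,\dots,w\}$, with at most $10w$ edges, in which any two disjoint sets of size at least $w/4$ are joined by an edge. Indeed, $9w$ independent random pairs fail to have the last property with probability at most $3^w(7/8)^{9w}<1$. Adding a spanning path makes the graph connected.

Call a vertex set *large* if it induces a connected subgraph and has more than $w/2$ elements. Any two large sets intersect. Also, after deleting fewer than $w/4$ vertices, a large set remains. If it did not, some union of the remaining components would have size between $w/4$ and $w/2$. It would have no edge to the other remaining vertices, which number more than $w/4$.

**Step 5: the estimates and their tests.** Apply Proposition 3.1 with $N=mw$. Index the maps by pairs $(j,l)$, with row $1\le j\le m$ and column $1\le l\le w$. Write $x_{jl}=f(c_{jl}(v))$, and define
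$$
\tilde e_{jl}=\min_{A\ni l,\ A\text{ large}}\ \max_{l'\in A}e_{jl'},
\qquad
E_j=\min_l\tilde e_{jl}.
$$
At each $v$, some row has fewer than $D/m\le w/4$ nonzero defects. By Step 4, $E_j=0$ for that row.

Let $M_j$ be the $\lceil w/2\rceil$-th smallest of $x_{j1},\dots,x_{jw}$. For rows $j\ne k$, define the vector $e^{jk}$ by
$$e^{jk}_l=\tilde e_{jl}+\tilde e_{kl}-\min_{l'}(\tilde e_{jl'}+\tilde e_{kl'}).$$
Finally, set
$$U_j=\sum_{\{l,l'\}\in\Gamma}\delta_{jl,jl'}+\sum_{k\ne j}W\big((\delta_{jl,kl})_l\,;\,e^{jk}\big).$$
All these functions are continuous and invariant in $v$. We check the hypotheses of Lemma B.1.

(i) If $f$ is invariant, all $\delta$ vanish, so $U_j=0$ by (1). If also $E_j=0$, more than half of row $j$ is exact, so $M_j=f(v)$.

(ii) Suppose $j$ is certified and $\tilde e_{jl}=0$. Then $l$ lies in a large set on which row $j$ is exact. The first sum in $U_j$ vanishes, so (3) and connectedness show that $x_{j\cdot}$ is constant on this set. Hence $x_{jl}=M_j$.

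Now let $j\ne k$ both be certified. Since large sets intersect, the minimum subtracted in $e^{jk}$ is zero. The second sum in $U_j$ vanishes, so (1) gives a column $l$ with
$$\tilde e_{jl}=\tilde e_{kl}=\delta_{jl,kl}=0 .$$
By (3), $M_j=x_{jl}=x_{kl}=M_k$.

(iii) We may take $C=O(w+mw^\alpha)=O(w)$.

Lemma B.1 gives a symmetrizer of cost
$$O(m^\alpha w)=O\big(w^{1+\alpha-\alpha^2}\big)=O(D^\beta).$$
The bound on $|P[f](v)|$ holds because $\|c_{jl}(v)\|\le\|v\|$. ∎

### Proof of Proposition 4.2

Let $O_i$ be the open sets and $y_i$ their canonicalizations. Put
$$\tau_i(v)=\min\{1,\operatorname{dist}(v,Y\setminus O_i)\},\qquad \chi_i=\tau_i/\max_k\tau_k .$$
The $\chi_i$ are continuous and invariant, and their maximum is $1$. Define
$$x_i=\chi_i(v)\arctan f(y_i(v)),\qquad e_i=2(1-\chi_i(v)),\qquad P[f](v)=\tan T(x;e),$$
where $x_i=0$ outside $O_i$. Since $\arctan$ is bounded, each $x_i$ is continuous in $(f,v)$.

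By Proposition 3.4(b), $|T(x;e)|\le\arctan\max_{[v]}|f|$. So $P$ is well defined, continuous and bounded as claimed. If $f$ is invariant, then $|x_i-\arctan f(v)|\le e_i$, and hence $P[f](v)=f(v)$. The cost follows from Proposition 3.4(c). ∎

### Proof of Theorem 4.3

Part (b) follows from Proposition 4.2 and (F3).

For (a), let $Y_j$ be the set of clouds of rank exactly $j$, where $1\le j\le d$. To a cloud $X=(x_1,\dots,x_n)$ associate the curve $\gamma(t)=\sum_kx_kt^{k-1}$. If $X\in Y_j$, the coordinates of $\gamma$ span a $j$-dimensional space of polynomials. The Wronskian of a basis of this space is a nonzero polynomial of degree less than $dn$. So for some $t\in\{1,\dots,dn\}$, the vectors $\gamma(t),\gamma'(t),\dots,\gamma^{(j-1)}(t)$ are independent. For each $t$, this condition defines an open invariant subset of $Y_j$.

On that subset, Gram–Schmidt gives an orthonormal basis $u_1,\dots,u_j$ of the column space of $X$, continuously and equivariantly. If $G=SO(d)$ and $j=d$, choose the sign of $u_d$ to make the basis positively oriented. The matrix with rows $u_1^TX,\dots,u_j^TX,0,\dots,0$ is then a continuous canonicalization. Proposition 4.2 gives a symmetrizer $P_j$ on $Y_j$ of cost at most $11(dn)^\alpha$.

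Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $X$, and set $\sigma_{d+1}=0$. Define $r_j(X)$ by replacing each $\sigma_k$ with $(\sigma_k-\sigma_{j+1})_+$. This is a continuous equivariant retraction onto the clouds of rank at most $j$. It satisfies $r_0=0$, $r_d=\mathrm{id}$ and $r_{j-1}\circ r_j=r_{j-1}$. Put
$$P[f](X)=f(0)+\sum_{j=1}^dP_j[f-f\circ r_{j-1}]\big(r_j(X)\big),$$
where the $j$-th summand is defined as zero if $r_j(X)$ has rank less than $j$.

The $j$-th summand is bounded in absolute value by the maximum of $|f-f\circ r_{j-1}|$ on $[r_j(X)]$. This bound is continuous in $(f,X)$ and vanishes when $r_j(X)$ has rank less than $j$. So every summand is continuous everywhere, and it is clearly invariant.

For invariant $f$, the $j$-th summand equals $f(r_j(X))-f(r_{j-1}(X))$, and the sum telescopes to give $P[f](X)=f(X)$. Each evaluation of $f-f\circ r_{j-1}$ uses two evaluations of $f$, which gives the cost. ∎

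### Proof of Theorem 5.1

Both lower bounds use the following observation.

> $(*)$ If $P[f](v)\ne P[f'](v)$, then almost every run on $(f,v)$ evaluates a point where $f\ne f'$.

Otherwise the same random choices would produce the same answer for both functions.

**Test functions.** We construct a prime $p$, a space $(Z,\omega)$ as in (F2), an integer $r$, and a continuous family $z\mapsto(v_z,\psi_z)\in V\times C(V)$ with these properties:

1. $[v_{\omega z}]=[v_z]$;
2. $\sum_{u\in\mathbb Z_p}\psi_{\omega^uz}$ is invariant, $1$-Lipschitz, and nonzero at $v_z$;
3. at each point of $V$, at most $r$ of the functions $\psi_{\omega^uz}$ are nonzero.

*Rotations.* Choose a prime $n<p\le2n$, and let $Z$ be the unit sphere of $\mathbb C^n$. Let $v_z$ have first two rows $\operatorname{Re}z$ and $\operatorname{Im}z$, and other rows zero. Let $\Lambda$ be a tent function on the unit circle whose $p$ rotations by powers of $\omega$ sum to $1$, with at most two nonzero at any point. For a cloud $X$, put $\zeta=X\bar z\in\mathbb C^d$ and
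$$\psi_z(X)=\sum_{k:\ \zeta_k\ne0}\frac{|\zeta_k|^2}{\|\zeta\|}\,\Lambda\!\left(\frac{\zeta_k}{|\zeta_k|}\right).$$
This is jointly continuous, since the $k$-th term is at most $|\zeta_k|$. The sum in property 2 equals $\|X\bar z\|$, which is invariant and $1$-Lipschitz. It is nonzero at $X=v_z$, where $\zeta_1+i\zeta_2=1$. Property 3 holds with $r=2d$.

*Permutations.* Choose a prime $n/2<p\le n$, and let $Z=\mathbb R^{d\times p}_{\rm distinct}$. Obtain $v_z$ by appending to $z$ the points $(\|z\|+k,0,\dots,0)$ for $1\le k\le n-p$. Its columns are distinct, and $v_{\omega z}=\omega v_z$. Let $\varrho_z$ be half the least distance between distinct points of $[v_z]$. With $g$ running over fixed representatives of the left cosets of $\langle\omega\rangle$ in $S_n$, put
$$\psi_z(X)=\sum_g\big(\varrho_z-\|X-gv_z\|\big)_+ .$$
The sum in property 2 equals $(\varrho_z-\operatorname{dist}(X,[v_z]))_+$, and property 3 holds with $r=1$. This construction also works on $\mathbb R^{d\times n}_{\rm distinct}$.

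**Counting.** Let $P$ have cost at most $k$, and put $q=rk$. For $A\subseteq\mathbb Z_p$, define
$$f_{z,A}=\sum_{u\in A}\psi_{\omega^uz},\qquad \Phi_z(A)=P[f_{z,A}](v_z).$$
Then $\Phi_z(A)$ is continuous in $z$, and
$$\Phi_{\omega z}(A)=\Phi_z(A+1),\qquad \Phi_z(\emptyset)=0\ne\Phi_z(\mathbb Z_p).$$
Say that a run at $v_z$ *touches* $u$ if it evaluates a point where $\psi_{\omega^uz}\ne0$. A run touches at most $q$ indices in expectation.

Let $A$ be inclusion-minimal with $\Phi_z(A)\ne0$. By $(*)$, the run on $f_{z,A}$ touches every element of $A$, so $|A|\le q$. If $P$ is linear, then $|A|=1$. Put $s=1$ in the linear case and $s=q$ in general. For every $z$,
$$\Sigma(z)=\sum_{|A|\le s}|\Phi_z(A)|>0 .$$

Apply (F2) to the function
$$I(z)=\sum_{A\ni0,\ |A|\le s}|\Phi_z(A)| .$$
It gives a $z$ for which the sum $\sum_{A\ni u,\,|A|\le s}|\Phi_z(A)|$ equals $I(z)$ for every $u$. Summing over $u$ gives $pI(z)\le s\Sigma(z)$.

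On the other hand, by $(*)$ the indices touched by the run on $f=0$ meet every $A$ with $\Phi_z(A)\ne0$. Hence $\Sigma(z)\le qI(z)$. The two inequalities give $qs\ge p$. Thus $k\ge\sqrt p/r$ in general, and $k\ge p/r$ if $P$ is linear.

For a nonadaptive algorithm, apply (F2) instead to
$$I(z)=\sum_{A\not\ni0}|\Phi_z(A\cup\{0\})-\Phi_z(A)| .$$
Since $\Phi_z$ is never constant, we obtain a $z$ at which it depends on every index. By $(*)$ all $p$ indices are touched, so again $k\ge p/r$.

In both constructions, $\sqrt p/r\ge\sqrt n/(2d)$ and $p/r\ge n/(2d)$. ∎

### Proof of Theorem 5.2

**Lemma B.2.** *Let $F:[0,1]^2\to\mathbb R$ be continuous and depend on both variables. After possibly exchanging the variables, there is a point $(a,b)$ such that $F(\cdot,b)$ is not locally constant at $a$, and $F(a,\cdot)$ is not constant.*

*Proof.* Choose $b_0$ with $F(\cdot,b_0)$ nonconstant. This function takes uncountably many values, but only countably many on the open set where it is locally constant. So it takes different values at two points $a,a'$ outside that set. If $F(a,\cdot)$ or $F(a',\cdot)$ is nonconstant, we are done. Otherwise $F(\cdot,b)$ is nonconstant for every $b$. Then any point at which $F$ is not locally constant in the second variable works, with the variables exchanged. ∎

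Let $m=\lfloor n/2\rfloor$. For $j=0,\dots,m$, we construct a cloud $X$ whose only coincidences are $m-j$ disjoint pairs of equal points. With it we construct $f\in C(V)$ and continuous functions $h_1,\dots,h_j,u$ with pairwise disjoint compact supports, such that:

1. $P[f+h_i](X)\ne P[f](X)$ for every $i$;
2. $0\le u\le1$, $u=1$ near $X$, and $\operatorname{supp}u$ meets $[X]$ only at $X$;
3. $t\mapsto P[f+tu](X)$ is not locally constant at $0$.

**The case $j=0$.** Take a cloud $X$ whose coincidences are exactly $m$ disjoint pairs. Choose bumps $u_1,\dots,u_R$ with disjoint supports, one equal to $1$ near each point of $[X]$. By orbit-locality,
$$P\Big[\sum_iu_i\Big](X)=P[1](X)=1\ne0=P[0](X).$$
So for some $i$, the function $t\mapsto P[u_1+\dots+u_{i-1}+tu_i](X)$ fails to be locally constant at some $t_0$. Take $f=u_1+\dots+u_{i-1}+t_0u_i$ and $u=u_i$, and replace $X$ by the orbit point inside this bump.

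**From $j$ to $j+1$.** By continuity, there are $\varepsilon>0$ and a neighborhood $O$ of $X$ such that property 1 holds for all $(f',X')$ with $\|f'-f\|_\infty\le\varepsilon$ and $X'\in O$. By property 3, there is a $t$ with $|t|\le\varepsilon$ and $P[f+tu](X)\ne P[f](X)$. Shrink $O$ so that this inequality holds throughout $O$.

Let $X_\theta$ be obtained by replacing one coincident pair $(x,x)$ with the points
$$x\pm\kappa(\cos\theta,\sin\theta,0,\dots,0).$$
For small $\kappa>0$, every $X_\theta$ lies in $O$ and in the interior of $\{u=1\}$, and it has no new coincidences. Moreover $[X_\theta]$ meets $\operatorname{supp}u$ exactly in $X_\theta$ and $X_{\theta+\pi}$.

Let $u_\theta$ be a fixed bump, equal to $1$ near its center, translated to $X_\theta$. Take it narrow enough that $u_\theta$ and $u_{\theta+\pi}$ have disjoint supports inside $\{u=1\}$. For $a,b\in[0,1]$, define
$$F_\theta(a,b)=P[f+ta\,u_\theta+tb\,u_{\theta+\pi}](X_\theta).$$
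Orbit-locality gives $F_\theta(1,1)=P[f+tu](X_\theta)\ne F_\theta(0,0)$. Invariance gives $F_{\theta+\pi}(a,b)=F_\theta(b,a)$.

Consider the set of angles for which $F_\theta$ depends on $a$, and the set for which it depends on $b$. These sets are open, cover the circle, and are exchanged by a half turn. By connectedness they intersect. Apply Lemma B.2 at an angle in both, replacing $\theta$ by $\theta+\pi$ if necessary. This gives a point $(a,b)$, and a $b'$ with $F_\theta(a,b')\ne F_\theta(a,b)$.

For the next stage, take the cloud $X_\theta$, the function $f+ta\,u_\theta+tb\,u_{\theta+\pi}$, the bump $u_\theta$, and
$$h_{j+1}=t(b'-b)\,u_{\theta+\pi}.$$
The new supports lie inside the old $\operatorname{supp}u$, so all supports remain disjoint. The earlier $h_i$ retain property 1 by the choice of $\varepsilon$ and $O$. Lemma B.2 gives property 1 for $h_{j+1}$ and property 3, while property 2 holds by construction.

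**Conclusion.** At stage $m$, the functions $h_1,\dots,h_m$ and a suitable multiple of $u$ are $m+1$ perturbations of $f$ with disjoint supports. Each of them changes $P[f](X)$. By $(*)$, almost every run on $(f,X)$ evaluates a point in each support, so the cost is at least $m+1$. ∎
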